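\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{A\arabic{lemma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ES}{\mathbb{E}_{\mathcal S}}
\newcommand{\ET}{\mathbb{E}_{\mathcal T}}
\newcommand{\hES}{\widehat{\mathbb{E}}_{\mathcal S}}
\newcommand{\hET}{\widehat{\mathbb{E}}_{\mathcal T}}
\newcommand{\muCAD}{\widehat\mu_{\mathrm{CAD}}}
\newcommand{\muDR}{\widehat\mu_{\mathrm{DR}}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\begin{document}

\title{The Exact Trade-off between Efficiency and Product Bias of Doubly Robust Estimators when One Nuisance Model is Misspecified}
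\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The bias of the standard doubly robust (DR) estimator is at most the product of the errors of its propensity score (PS) and outcome regression (OR) models. For a mean under covariate shift, Lyu and Liu showed that augmenting the PS model can lower the variance when that model is wrong. We determine how far the variance can be lowered. For every $K\ge1$ and every distribution at which one of the models is correct, we find the smallest limiting variance among all estimators whose bias is at most $K$ times the product of the errors. No estimator has $K<1$. For each $K$, a single Constrained Augmented Doubly robust (CAD) estimator attains the minimum at all these distributions, whichever model is wrong. It solves one convex program, needs neither a conditional variance model nor smoothness of the true nuisance functions, and gives uniformly valid confidence intervals. With $K=1$ it keeps the bias guarantee of the standard DR estimator. When $K$ grows slowly and exactly one model is wrong, it reaches the semiparametric bound of the correct model. We also identify the optimal basis for the estimator of Lyu and Liu, and give examples in which no basis yields any gain while CAD with $K=1$ is fully efficient.
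\end{abstract}

\noindent{\bf Keywords}: Covariate shift; Double robustness; Intrinsic efficiency; Model misspecification; Variance lower bound.

\section{Introduction}

\subsection{Background}

Doubly robust (DR) estimators are a standard tool for missing data and causal inference. They combine a propensity score (PS) model with an outcome regression (OR) model and are consistent if one of the two is right (Robins et al., 1994; Bang and Robins, 2005). Their protection is also quantitative. If both models are wrong, the bias is bounded by the product of the two errors. When exactly one model is wrong, however, the standard DR estimator is generally inefficient, and many modifications have been designed to reduce its variance. This raises two questions. How large a reduction is possible, and how much of the protection against bias must be given up for it? This paper answers both exactly.

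\subsection{Problem Setup}

We use the covariate shift setting of Lyu and Liu (2026), which also covers the counterfactual mean in the average treatment effect on the treated (ATT). We observe $n$ independent copies of $(Y,X)$ from a source population $\Sc$ and, independently, $N$ copies of $X\in\mathbb R^d$ from a target population $\Tc$. The law of $Y$ given $X$ is common to the two populations, and $P$ denotes the pair of sampling distributions. Let $r$ be the density ratio of $X$ on $\Tc$ to $X$ on $\Sc$, and put $m=\E(Y\mid X)$ and $v=\Var(Y\mid X)$. The parameter is $\mu_0=\ET m$. The working PS and OR models are $\exp(X^\top\gamma)$ for $r$ and $g(X^\top\alpha)$ for $m$, with a known link $g$.

Throughout, $\rho_n=n/N\to\rho\in[0,\infty)$. For functions of $X$ we write $\langle f,h\rangle=\ES fh$ and $\|f\|^2=\langle f,f\rangle$, and $L^2$ is the corresponding Hilbert space. For vectors, $|x|$ is the Euclidean norm, $|x|_1$ is the $\ell_1$ norm, and $|x|_W^2=x^\top Wx$. Sample means are denoted by $\hES$ and $\hET$.

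\subsection{Related literature}

Intrinsically efficient estimators minimize the variance over a finite-dimensional class when the PS model is correct and the OR model may be wrong (Cao et al., 2009; Tan, 2010; Rotnitzky et al., 2012). Shu and Tan (2018) developed them for the ATT and noted that no analogue was available for a wrong PS model. Lyu and Liu (2026) supplied one, the propensity score augmented doubly robust (PAD) estimator, and theirs is the work closest to ours. Their Theorem 1 states that PAD is (i) doubly robust, (ii) asymptotically no more variable than the standard DR estimator when the OR model is correct, and (iii) equivalent to it when both models are correct. The proof of (ii) takes a working model for $v$ to be correct. They describe a separate estimator for a wrong OR model and leave the optimal augmentation basis as an open problem.

Other work starts from the possibility that a model fails. Lewbel et al.\ (2023) weight competing estimators by over-identification statistics, and our rule for choosing which model to augment uses the same idea. Testa et al.\ (2025) clip the DR correction to limit the error when both models are wrong. The structure-agnostic literature studies when the product of the nuisance errors is the minimax rate and when DR estimators can be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu et al., 2026; Liu et al., 2026). To our knowledge, none of these papers relates the constant in the product bound to the variance attainable when one model is right.

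Several of our tools are borrowed. Minimizing variance under a bound on bias goes back to Hampel (1974). Armstrong and Koles\'ar (2021) and Bonhomme and Weidner (2022) develop it for local misspecification of a size chosen by the analyst, and our population problem \eqref{eq:VK} is of that type. Here the bias budget depends on the unknown error of the other model, and the guarantee must hold when both models are far from the truth. Our constraint is a form of approximate balance (Zubizarreta, 2015). Splitting the product bias into a part seen by a basis and a remainder follows Liu et al.\ (2020). The lower bounds use the inequality of Chapman and Robbins (1951), in the spirit of Low (1995) and Derumigny and Schmidt-Hieber (2023), and a random sign mixture as in Robins et al.\ (2009).

\subsection{Our contribution}

Call an estimator $K$-robust if its bias is, up to negligible terms, at most $K$ times the product of the two model errors. We find the least limiting variance $V_K(P)$ of such estimators at every $P$ where one model is correct. The lower bound (Theorem \ref{thm:lower}) covers arbitrary estimators, whether or not they are asymptotically linear. The Constrained Augmented Doubly robust (CAD) estimator attains it at all such $P$ at once (Theorem \ref{thm:main}).

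This strengthens the theorem of Lyu and Liu in three ways. Pointwise double robustness becomes uniform validity, together with a bias bound for the case where both models are wrong. A comparison with the standard DR estimator becomes an exact optimum, with no model for $v$. Finally, one estimator achieves the gain under either kind of misspecification. Proposition \ref{prop:pad} settles the question of the best basis for PAD and shows that a better basis alone cannot close the gap.

\section{Method}

\subsection{Doubly robust estimator}

Let $\bar\gamma$ and $\bar\alpha$ solve
\begin{equation}\label{eq:pop}
\ES X\exp(X^\top\gamma)=\ET X,\qquad \ES X\{Y-g(X^\top\alpha)\}=0 .
\end{equation}
Put $\bar r=\exp(X^\top\bar\gamma)$ and $\bar m=g(X^\top\bar\alpha)$. The model errors and their sizes are
\[
a=r-\bar r,\qquad b=m-\bar m,\qquad \delta=\|a\|,\qquad \varepsilon=\|b\| .
\]
The PS model is correct when $\delta=0$, and the OR model is correct when $\varepsilon=0$.

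Fix a large radius $R$ and a primitive $g_0$ of $g$. Let $\widehat\gamma$ and $\widehat\alpha$ minimize
\begin{equation}\label{eq:fit}
\hES\exp(X^\top\gamma)-\hET X^\top\gamma\quad\text{and}\quad \hES\{g_0(X^\top\alpha)-YX^\top\alpha\}
\end{equation}
over the ball of radius $R$ about zero. In its interior they solve the sample version of \eqref{eq:pop}. Write $\widehat r$ and $\widehat m$ for the fitted functions. The standard DR estimator is $\muDR=\hES\widehat r(Y-\widehat m)+\hET\widehat m$. It converges to $\mu_0-\langle a,b\rangle$, so its limiting bias is at most $\delta\varepsilon$ in absolute value.

\subsection{Expansion of augmented estimators}

Let $u$ and $s$ be functions of $X$, at least one of which is identically zero. Augmenting the PS model by $u$, or the OR model by $s$, gives
\[
\widehat\mu(u,s)=\hES(\widehat r+u)(Y-\widehat m-s)+\hET(\widehat m+s).
\]
Abbreviate the derivative $\dot g(X^\top\bar\alpha)$ to $\dot g$. Define $H=\ES XX^\top\dot g$, $J=\ES XX^\top\bar r$ and
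\begin{equation}\label{eq:psi}
\begin{gathered}
L_1=H^{-1}\{\ET X\dot g-\ES X\dot g(\bar r+u)\},\qquad L_2=J^{-1}\ES X\bar r(Y-\bar m-s),\\
\psi_\Sc=(\bar r+u+X^\top L_1)(Y-\bar m)-\bar r(s+X^\top L_2),\qquad \psi_\Tc=\bar m+s+X^\top L_2 .
\end{gathered}
\end{equation}
Lemma \ref{lem:expand} shows that, whether or not either model is correct,
\begin{equation}\label{eq:expand}
\widehat\mu(u,s)-\mu_0=\langle u-a,b-s\rangle+Z(u,s)+\mathrm{Rem},
\end{equation}
where $Z(u,s)=(\hES-\ES)\psi_\Sc+(\hET-\ET)\psi_\Tc$ and the remainder is negligible. The variance of $n^{1/2}Z(u,s)$ is
\[
\sigma_n^2(u,s)=\Var_\Sc\psi_\Sc+\rho_n\Var_\Tc\psi_\Tc .
\]

The pair $\psi=(\psi_\Sc,\psi_\Tc)$ simplifies when one model is correct. Define bounded projections on $L^2$ by
\[
Az=z-X^\top H^{-1}\ES X\dot gz,\qquad Bz=z-X^\top J^{-1}\ES X\bar rz .
\]
Substitution in \eqref{eq:psi} gives $\psi=\psi_z$, where
\begin{equation}\label{eq:psiz}
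\psi_z=\begin{cases}
\big((r+Az)(Y-m),\ m\big)&\text{if $\varepsilon=0$ and $(u,s)=(a+z,0)$},\\
\big(r(Y-m-Bz),\ m+Bz\big)&\text{if $\delta=0$ and $(u,s)=(0,b+z)$}.
\end{cases}
\end{equation}
Thus $z$ is the error left in the augmented model. For pairs of functions put $[\psi,f]=\Cov_\Sc(\psi_\Sc,f_\Sc)+\rho\Cov_\Tc(\psi_\Tc,f_\Tc)$, and let $Q(z)=[\psi_z,\psi_z]$ be the limiting variance. For $P$ with $\delta\varepsilon=0$, put $\kappa=\max(\delta,\varepsilon)$ and define
\begin{equation}\label{eq:VK}
V_K(P)=\min\{Q(z):z\in L^2,\ \|z\|\le K\kappa\},\qquad V_\infty(P)=\lim_{K\to\infty}V_K(P).
\end{equation}
The minimum exists because $Q$ is convex and continuous and the ball is weakly compact.

If both models are correct, then $V_K=Q(0)=\ES r^2v+\rho\Var_\Tc m$, the nonparametric efficiency bound (Hahn, 1998). If exactly one is wrong, then $V_\infty=\inf_zQ(z)$, the familiar semiparametric bound for an analyst who knows which model is correct (Chamberlain, 1987; Chen et al., 2008). For a correct OR model it is
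\begin{equation}\label{eq:Vinf}
V_\infty=(\ET X\dot g)^\top\{\ES XX^\top\dot g^2/v\}^{-1}(\ET X\dot g)+\rho\Var_\Tc m .
\end{equation}
The standard DR estimator corresponds to $z=-a$ or $z=-b$, so its limiting variance $V_{\rm DR}$ is at least $V_1$. For $K>1$ and $\kappa>0$ this point is interior to the ball. Convexity then gives $V_K<V_{\rm DR}$ unless $V_{\rm DR}=V_\infty$.

\subsection{CAD estimator}

The constraint in \eqref{eq:VK} involves the unknown function $a$ or $b$. We replace it by a constraint on the moments of a basis $\Phi=(\phi_1(X),\ldots,\phi_k(X))^\top$. Let
\begin{equation}\label{eq:D}
\begin{gathered}
\ba=\ET\Phi-\ES\bar r\Phi,\qquad \bb=\ES(Y-\bar m)\Phi,\qquad G=\ES\Phi\Phi^\top+k^{-1}I_k,\\
D_a(\beta)=|G\beta-\ba|_{G^{-1}},\qquad D_b(\beta)=|G\beta-\bb|_{G^{-1}} .
\end{gathered}
\end{equation}
Note that $\ba=\ES a\Phi$ and $\bb=\ES b\Phi$. Apart from the ridge term, $D_a(\beta)$ is the imbalance in $\Phi$ left by the weights $\bar r+\Phi^\top\beta$, and $D_b(\beta)$ is the lack of fit of $\bar m+\Phi^\top\beta$.

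The plug-in versions $\widehat D_a$, $\widehat D_b$ and $\widehat\sigma^2$ of $D_a$, $D_b$ and $\sigma_n^2$ use sample means, the fits \eqref{eq:fit}, and Moore--Penrose inverses. The factor $\rho_n=n/N$ is kept on every subsample. Algorithm \ref{alg:cad} takes as input a tolerance $K_n\ge1$, the basis size $k$ and a pilot size $\ell$. Ties in minimizations are broken by least norm.

\begin{algorithm}[ht]
\caption{Constrained Augmented Doubly robust (CAD) estimation}\label{alg:cad}
\noindent{[Step 1]} Set aside $\ell$ source and $\ell$ target observations as a pilot sample. Compute $\widehat D_a$, $\widehat D_b$ and $\widehat\sigma^2$ from the pilot.

\smallskip
\noindent{[Step 2]} If $\widehat D_a(0)\ge\widehat D_b(0)$, put $\widehat D=\widehat D_a$ and $(u_\beta,s_\beta)=(\Phi^\top\beta,0)$. Otherwise put $\widehat D=\widehat D_b$ and $(u_\beta,s_\beta)=(0,\Phi^\top\beta)$.

\smallskip
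\noindent{[Step 3]} Solve the convex program
\[
\widehat\beta=\arg\min_\beta\ \widehat\sigma^2(u_\beta,s_\beta)\quad\text{subject to}\quad \widehat D(\beta)\le K_n\widehat D(0),\quad|\beta|_1\le k,
\]
and put $(\widehat u,\widehat s)=(u_{\widehat\beta},s_{\widehat\beta})$.

\smallskip
\noindent{[Step 4]} On the remaining observations, called the main sample, refit \eqref{eq:fit} and compute $\muCAD=\widehat\mu(\widehat u,\widehat s)$ and $\widehat\sigma_{\rm CAD}^2=\widehat\sigma^2(\widehat u,\widehat s)$.
\end{algorithm}

The objective is a convex quadratic because \eqref{eq:psi} is affine in $\beta$. The point $\beta=0$, which gives the standard DR estimator, is always feasible. Two informal observations explain the construction.

\paragraph{One correct model.} Suppose the OR model is correct and the PS model is wrong. Then $\widehat D_b(0)\to0$ and $\widehat D_a(0)\to\delta$, so Step 2 augments the PS model and Step 3 approaches \eqref{eq:VK}. The other case is symmetric.

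\paragraph{Two wrong models.} The basis may miss most of $a$ and $b$, so $\widehat D_a(0)$ and $\widehat D_b(0)$ are not uniformly consistent for $\delta$ and $\varepsilon$. The bias bound does not need them to be. Augmentation leaves the unseen part of the error unchanged, and Step 3 lets the seen part grow by a factor of at most $K_n$. The noise in $\widehat\beta$ is multiplied only by the seen error of the other model, which Step 2 makes the smaller of the two.

\section{Asymptotic analysis}

We first list the conditions used in our results.

\begin{assumption}\label{as:1}
The vector $X$ lies in $[-1,1]^d$ and its first coordinate is $1$. The derivative $\dot g$ is positive and locally Lipschitz.
\end{assumption}

\begin{assumption}\label{as:2}
The law $P$ belongs to $\mathcal P_M$ for some finite $M$. Here $\mathcal P_M$ is the class of all laws for which $r\le M$, $\E(Y^4\mid X)\le M$, $v\ge1/M$, $\lambda_{\min}(\ES XX^\top)\ge1/M$, and \eqref{eq:pop} has solutions with $|\bar\alpha|,|\bar\gamma|\le R-1/M$.
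\end{assumption}

\begin{assumption}\label{as:3}
The functions $\phi_1,\phi_2,\ldots$ are bounded by $1$ in absolute value, and their span is dense in $L^2$ for every law of $X$.
\end{assumption}

\begin{assumption}\label{as:4}
As $n\to\infty$, we have $k\to\infty$, $\ell/n\to0$ and $k^{13}n^{1/2}/\ell\to0$. Either $K_n=K\in[1,\infty)$ is fixed, or $1\le K_n\le k$ and $K_n\to K=\infty$.
\end{assumption}

\begin{remark}
The monomials satisfy Assumption \ref{as:3}, and $\ell=\lceil n^{3/4}\rceil$ with $k=\lceil\log n\rceil$ satisfies Assumption \ref{as:4}. The estimator does not use $M$. Compared with Lyu and Liu (2026), we require an intercept, an increasing link, a compact parameter set, bounded $r$, and conditional rather than marginal moment bounds. We need no variance model and no eigenvalue condition on the basis. The functions $r$, $m$ and $v$ need not be continuous.
\end{remark}

\begin{definition}\label{def:robust}
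A sequence of estimators $T_n$ is \emph{$K$-robust} if for every $M$ there is a sequence $\eta_n\to0$ such that
\[
|\E_PT_n-\mu_0(P)|\le(K+\eta_n)\,\delta(P)\varepsilon(P)+\eta_nn^{-1/2}\qquad\text{for all }P\in\mathcal P_M .
\]
\end{definition}

By Lemma \ref{lem:expand}, $\muDR$ is $1$-robust. Our first theorem describes CAD. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:4}, the following statements hold.
\begin{enumerate}
\item[(i)] {\bf Uniform double robustness.} For every $M$ there is a sequence $\eta_n\to0$ such that
\[
|\E_P\muCAD-\mu_0|\le(K_n+k^{-1})\,\delta\varepsilon+\eta_nn^{-1/2}\qquad\text{for all }P\in\mathcal P_M .
\]
Hence CAD is $K$-robust when $K<\infty$. Moreover, along every sequence of laws in $\mathcal P_M$ with $n^{1/2}K_n\delta\varepsilon\to0$,
\[
\frac{n^{1/2}(\muCAD-\mu_0)}{\widehat\sigma_{\rm CAD}}\xrightarrow{d}\mathrm N(0,1),\qquad n\E(\muCAD-\mu_0)^2\le n\E(\muDR-\mu_0)^2+o(1).
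\]
In particular, both conclusions hold uniformly over the laws in $\mathcal P_M$ with at least one correct model.

\item[(ii)] {\bf Variance under either wrong model.} At every fixed $P$ at which at least one model is correct,
\[
n^{1/2}(\muCAD-\mu_0)\xrightarrow{d}\mathrm N\{0,V_K(P)\},\qquad n\E_P(\muCAD-\mu_0)^2\to V_K(P).
\]

\item[(iii)] {\bf Equivalence under two correct models.} If $\delta=\varepsilon=0$, then $\muCAD-\muDR=o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The second theorem shows that neither the variance nor the range of $K$ can be improved.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:1} and \ref{as:2}, let $T_n$ be any $K$-robust sequence of estimators with $0\le K<\infty$.
\begin{enumerate}
\item[(i)] {\bf Variance bound.} At every $P$ at which at least one model is correct,
\[
\liminf_{n\to\infty}n\Var_P(T_n)\ge V_K(P).
\]
\item[(ii)] {\bf Range of $K$.} If $d\ge2$, then $K\ge1$.
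\end{enumerate}
\end{theorem}

Together the theorems show that $K\mapsto V_K(P)$, $K\ge1$, is the exact frontier between robustness and efficiency. They also show that efficiency under a wrong PS model and efficiency under a wrong OR model do not compete, since one estimator is optimal for both.

\section{Comparison with PAD}

Suppose the OR model is correct and the PS model is wrong. Let $\widetilde v$ be the limit of the working variance used by PAD, assumed to lie between two positive constants. Put $w_0=r-Aa$, the effective weight of $\muDR$ in \eqref{eq:psiz}. In our notation, Lyu and Liu (2026; Section 2.3 of the arXiv version) show that PAD has asymptotic variance $V_{\rm PAD}=Q(\bar u-a)$. Here $\bar u$ minimizes $\ES\widetilde v(w_0+u)^2$ over the linear space $U$ of functions
\[
u=\beta^\top\{\Phi-\ET(\Phi\widetilde v)/\ET\widetilde v\}\qquad\text{with}\qquad\ES X\dot gu=0,
\]
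and $\Phi$ is now any fixed finite basis. Write $\langle f,h\rangle_v=\ES vfh$, and let $w^\circ$ be the projection of $r$ on the span of $X\dot g/v$ in this inner product.

\begin{proposition}\label{prop:pad}
Under Assumptions \ref{as:1} and \ref{as:2}, the following hold for every basis of PAD.
\begin{enumerate}
\item[(i)] $V_K\le V_{\rm PAD}$ whenever $K\ge\|A\|_{\rm op}(\sup\widetilde v/\inf\widetilde v)^{1/2}$. For the identity link and a constant working variance, $K=1$ suffices, whatever the true $v$ is.
\item[(ii)] If $\widetilde v=v$, then, reading $0/0$ as $0$,
\[
V_{\rm PAD}\ge V_\infty+\frac{\langle w_0,r-w^\circ\rangle_v^2}{\|r-w^\circ\|_v^2}.
\]
Equality holds if the span of $\Phi$ contains the residual of $w_0$ after $\langle\cdot,\cdot\rangle_v$-projection on the span of $r$ and $X\dot g/v$.
\end{enumerate}
\end{proposition}

The frontier is explicit for the identity link and constant $v$. Let $\Pi$ be the orthogonal projection on the span of $X$. Then $Az=z-\Pi z$, and $Q(z)=V_\infty+v\|(r-\Pi r)+(z-\Pi z)\|^2$. Minimizing over the ball gives
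\begin{equation}\label{eq:linear}
V_K=V_\infty+v\,\big(\|r-\Pi r\|-K\delta\big)_+^2 .
\end{equation}

For an example, let the non-constant covariates be uniform on the cube in the source population. Take $\bar r=\exp(X^\top\bar\gamma)$ with $\ES\bar r=1$ and a nonzero slope small enough that $\Pi\bar r>0$ and $|\bar\gamma|<R$. For $0<\lambda<1$ let
\[
r=(1-\lambda)\Pi\bar r+\lambda\bar r .
\]
This is a density ratio, and $\bar\gamma$ solves \eqref{eq:pop}. With $c=\|\bar r-\Pi\bar r\|>0$, we have $\delta=(1-\lambda)c$, $w_0=\bar r$ and $r-w^\circ=r-\Pi r=\lambda(\bar r-\Pi\bar r)$. Proposition \ref{prop:pad}(ii) and \eqref{eq:linear} give, for every basis and the correct variance model,
\[
V_{\rm PAD}=V_{\rm DR}=V_\infty+vc^2,\qquad V_K=V_\infty+vc^2\{\lambda-K(1-\lambda)\}_+^2 .
\]
Table \ref{tab:1} lists some values. PAD gains nothing here. For $\lambda\le1/2$, CAD is fully efficient and keeps the bias guarantee of $\muDR$. In general, full efficiency requires $K\ge\lambda/(1-\lambda)$. By Theorem \ref{thm:lower}, an estimator whose limiting variance is $V_\infty$ for every $\lambda<1$ is therefore not $K$-robust for any finite $K$.

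\begin{table}[ht]
\centering
\caption{Exact excess of the asymptotic variance over $V_\infty$, in units of $vc^2$.}\label{tab:1}
\begin{tabular}{cccccc}
\toprule
$\lambda$&DR&PAD, any basis&CAD, $K=1$&CAD, $K=2$&CAD, $K=4$\\
\midrule
0.50&1&1&0&0&0\\
0.75&1&1&0.25&0.0625&0\\
0.90&1&1&0.64&0.49&0.25\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The variance reduction available under one wrong model has two parts. The reduction from $V_{\rm DR}$ to $V_1$ leaves the product bound intact. Any further reduction weakens the protection against two wrong models, by the amount given in \eqref{eq:VK}. This makes $K=1$ a natural default.

Our results are asymptotic, and we have not studied finite-sample performance. The bias bound and the coverage statement are uniform, whereas convergence to $V_K$ is proved at each fixed law. The exponent in Assumption \ref{as:4} has not been optimized. The frontier also depends on how model error is measured. We used the source $L^2$ distance to the limits in \eqref{eq:pop}, for which the standard estimator has constant one. Other norms, other causal parameters and high-dimensional working models are left for future work.

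\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Armstrong, T. B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--972.

Bonhomme, S. and Weidner, M. (2022). Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 907--954.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika} 96, 723--734.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

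Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22, 581--586.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1533.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.} 69, 383--393.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

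Lewbel, A., Choi, J. Y. and Zhou, Z. (2023). Over-identified doubly robust identification and estimation. \emph{J. Econometrics} 235, 25--42.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statist. Sci.} 35, 518--539.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.} 23, 824--835.

Lyu, L. and Liu, M. (2026). Improve efficiency of doubly robust estimator when propensity score is misspecified. \emph{Statistica Sinica} 36, 505--523. arXiv:2301.02162.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

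Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika} 99, 439--456.

Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on the treated: local efficiency, double robustness, and beyond. arXiv:1808.01408.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97, 661--682.

Testa, L., Chiaromonte, F. and Roeder, K. (2025). Rescuing double robustness: safe estimation under complete misspecification. arXiv:2509.22446.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110, 910--922.
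\par}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Asymptotic justification}

For a random quantity $W$, write $\|W\|_{(p)}=(\E|W|^p)^{1/p}$. Constants denoted by $C$ or hidden in $\lesssim$ depend only on $M$, $R$, $d$, $g$ and $\sup_n\rho_n$, so these bounds are uniform over $\mathcal P_M$. We take $n$ large enough that $K_n\le k$. Assumption \ref{as:4} implies $k^{13}=o(n^{1/2})$ and $k^{13}=o(\ell)$. Put $\theta=(\alpha,\gamma)$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:fit}
Suppose \eqref{eq:fit} is computed from source and target samples of size at least $j$ each. Then $\|\widehat\theta-\bar\theta\|_{(4)}\lesssim j^{-1/2}$, and
\[
\big\|\widehat\alpha-\bar\alpha-H^{-1}\hES X(Y-\bar m)\big\|_{(2)}+\big\|\widehat\gamma-\bar\gamma-J^{-1}(\hET X-\hES X\bar r)\big\|_{(2)}\lesssim j^{-1}.
\]
\end{lemma}

\begin{proof}
We treat $\alpha$; the argument for $\gamma$ is the same. Let $F$ be the objective in \eqref{eq:fit}. Its gradient at $\bar\alpha$ is a centered average, so $\|\nabla F(\bar\alpha)\|_{(4)}\lesssim j^{-1/2}$. Outside an event of probability $O(j^{-2})$ we have $\lambda_{\min}(\hES XX^\top)\ge1/(2M)$, and then $F$ is strongly convex on the ball with a fixed modulus. Since $\nabla F(\widehat\alpha)^\top(\widehat\alpha-\bar\alpha)\le0$, this gives $|\widehat\alpha-\bar\alpha|\lesssim|\nabla F(\bar\alpha)|$. On the exceptional event $|\widehat\alpha-\bar\alpha|\le2R$. The first claim follows.

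By Markov's inequality, $\widehat\alpha$ is on the boundary of the ball with probability $O(j^{-2})$. If it is not, then $\nabla F(\widehat\alpha)=0$, and Taylor expansion gives
\[
|\widehat\alpha-\bar\alpha+H^{-1}\nabla F(\bar\alpha)|\lesssim\|\nabla^2F(\bar\alpha)-H\|_{\rm op}|\widehat\alpha-\bar\alpha|+|\widehat\alpha-\bar\alpha|^2 .
\]
On the boundary event the left side is at most $C\{1+|\nabla F(\bar\alpha)|\}$. By H\"older's inequality, both contributions are $O(j^{-1})$ in $\|\cdot\|_{(2)}$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $u$ and $s$ be nonrandom and bounded by $k$, with one of them zero. On the main sample or the full sample, \eqref{eq:expand} holds with $\|\mathrm{Rem}\|_{(2)}\lesssim k/n$. Moreover, $\|\psi_\Sc\|_{(4)}+\|\psi_\Tc\|_{(4)}\lesssim k$, $1\lesssim\sigma_n^2(u,s)\lesssim k^2$ and $\sigma_n^2(0,0)\lesssim1$.
\end{lemma}

\begin{proof}
Let $\widehat W(\theta)$ be $\widehat\mu(u,s)$ with $\theta$ in place of $\widehat\theta$, and let $W(\theta)$ be its expectation. Then
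\[
W(\bar\theta)-\mu_0=\langle\bar r+u,b-s\rangle-\langle r,b-s\rangle=\langle u-a,b-s\rangle,
\]
and $\nabla W(\bar\theta)=(HL_1,JL_2)$ has norm $O(k)$. By Lemma \ref{lem:fit},
\[
\widehat W(\bar\theta)-W(\bar\theta)+\nabla W(\bar\theta)^\top(\widehat\theta-\bar\theta)
\]
differs from $Z(u,s)$ by $O(k/n)$ in $\|\cdot\|_{(2)}$. The gradient of $\widehat W$ is Lipschitz with constant $C(k+\hES|Y|)$. As $|\widehat\theta-\bar\theta|$ is bounded, the rest of the Taylor expansion is at most a constant times
\[
|\nabla\widehat W(\bar\theta)-\nabla W(\bar\theta)|\,|\widehat\theta-\bar\theta|+k|\widehat\theta-\bar\theta|^2+\big|(\hES-\ES)|Y|\big|\,|\widehat\theta-\bar\theta| .
\]
H\"older's inequality bounds this by $O(k/n)$ in $\|\cdot\|_{(2)}$.

The upper bounds follow from $|L_1|+|L_2|\lesssim1+\sup|u|+\sup|s|$. For the lower bound, put $w=\bar r+u+X^\top L_1$. The definition of $L_1$ gives $\ES X\dot gw=\ET X\dot g$, whose first coordinate shows that $\|w\|\gtrsim1$. Hence $\sigma_n^2\ge\ES\Var(\psi_\Sc\mid X)=\ES vw^2\gtrsim1$.
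\end{proof}

\begin{lemma}\label{lem:var}
Let $\widehat\sigma^2$ be computed from the pilot or from the main sample. With probability at least $1-Ck^2\ell^{-1/2}$, we have $|\widehat\sigma^2-\sigma_n^2|\lesssim k^2\ell^{-1/4}$ at all pairs $(\Phi^\top\beta,0)$ and $(0,\Phi^\top\beta)$ with $|\beta|_1\le k$.
\end{lemma}

\begin{proof}
For either type of pair, \eqref{eq:psi} is affine in $\beta$, so $\sigma_n^2=(1,\beta^\top)\Omega(1,\beta^\top)^\top$ for a matrix $\Omega$. Each entry of $\Omega$ is a polynomial, of bounded degree and with bounded coefficients, in $\rho_n$, the entries of $H^{-1}$ and $J^{-1}$, and a bounded number of moments. These moments, and the entries of $H$ and $J$, have the form $\ES Y^pf(X;\bar\theta)$ with $p\le2$ or $\ET f(X;\bar\theta)$, where $f$ is uniformly bounded and uniformly Lipschitz in $\theta$. There are $O(k^2)$ of them in all.

The plug-in error of each moment is at most its sampling error at $\bar\theta$ plus $C|\widehat\theta-\bar\theta|\,\hES(1+Y^2)$. By Chebyshev's inequality, a union bound and Lemma \ref{lem:fit}, all these errors are $O(\ell^{-1/4})$ with probability at least $1-Ck^2\ell^{-1/2}$. The eigenvalues of $H$ and $J$ are bounded below, so on this event every entry of $\widehat\Omega-\Omega$ is $O(\ell^{-1/4})$. Multiplying by $(1+|\beta|_1)^2\lesssim k^2$ completes the proof.
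\end{proof}

\begin{lemma}\label{lem:D}
Put $\delta_k=D_a(0)$ and $\varepsilon_k=D_b(0)$. Then $\delta_k\le\delta$, and $\delta_k\to\delta$ at each fixed $P$. For every $\beta$,
\begin{align}
\|\Phi^\top\beta-a\|^2+|\beta|^2/k&=D_a(\beta)^2+\delta^2-\delta_k^2,\label{eq:pyth}\\
|\langle\Phi^\top\beta-a,b\rangle|&\le D_a(\beta)\varepsilon_k+(\delta^2-\delta_k^2)^{1/2}(\varepsilon^2-\varepsilon_k^2)^{1/2}.\label{eq:split}
\end{align}
The same statements hold with the roles of $(a,\delta)$ and $(b,\varepsilon)$ exchanged. Finally, the pilot error
\[
e=\sup_{|\beta|_1\le k}\max\big\{|\widehat D_a(\beta)-D_a(\beta)|,\ |\widehat D_b(\beta)-D_b(\beta)|\big\}
\]
satisfies $\|e\|_{(4)}\lesssim k^5\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Define the symmetric bilinear form $q(f,h)=\langle f,h\rangle-(\ES f\Phi)^\top G^{-1}\ES h\Phi$ on $L^2$. Expanding squares gives
\[
\|\Phi^\top\beta-f\|^2+|\beta|^2/k=|G\beta-\ES f\Phi|_{G^{-1}}^2+q(f,f).
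\]
Thus $q(f,f)$ is the minimum of the left side over $\beta$. It is therefore nonnegative, and it tends to zero as $k\to\infty$ by Assumption \ref{as:3}. Since $q(a,a)=\delta^2-\delta_k^2$, this proves the first claims and \eqref{eq:pyth}. Next,
\[
\langle\Phi^\top\beta-a,b\rangle=(G\beta-\ba)^\top G^{-1}\bb-q(a,b).
\]
Applying the Cauchy--Schwarz inequality to each term gives \eqref{eq:split}.

By Lemma \ref{lem:fit} and the fourth moment bound for averages, each entry of $\widehat G-G$, $\widehat\ba-\ba$ and $\widehat\bb-\bb$ is $O(\ell^{-1/2})$ in $\|\cdot\|_{(4)}$. Hence $\zeta=\|\widehat G-G\|_{\rm op}+|\widehat\ba-\ba|+|\widehat\bb-\bb|$ satisfies $\|\zeta\|_{(4)}\lesssim k\ell^{-1/2}$. The eigenvalues of $G$ and $\widehat G$ lie in $[1/k,2k]$, so for $x\ne0$,
\[
\big||x|_{\widehat G^{-1}}-|x|_{G^{-1}}\big|=\frac{|x^\top(\widehat G^{-1}-G^{-1})x|}{|x|_{\widehat G^{-1}}+|x|_{G^{-1}}}\le k^{5/2}\zeta|x| .
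\]
For $|\beta|_1\le k$, the vector $x=G\beta-\ba$ has $|x|\lesssim k^{3/2}$. It differs from $\widehat G\beta-\widehat\ba$ by at most $k^{3/2}\zeta$ in the norm $|\cdot|_{\widehat G^{-1}}$. The same holds with $\bb$ in place of $\ba$. Therefore $e\lesssim k^4\zeta$.
\end{proof}

\begin{lemma}\label{lem:bias}
For every realization of the pilot, $\Gamma=\langle\widehat u-a,b-\widehat s\rangle$ satisfies
\[
|\Gamma|\le(K_n+k^{-1})\,\delta\varepsilon+5k^3e^2 .
\]
Moreover, $\|k^3e^2\|_{(2)}\lesssim k^{13}/\ell=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
By symmetry, suppose that Step 2 augments the PS model. The rule in Step 2 and the constraint in Step 3 give
\begin{equation}\label{eq:feas}
\varepsilon_k\le\delta_k+2e,\qquad D_a(\widehat\beta)\le K_n\delta_k+2K_ne .
\end{equation}
The Cauchy--Schwarz inequality in $\mathbb R^2$ gives
\[
\delta_k\varepsilon_k+(\delta^2-\delta_k^2)^{1/2}(\varepsilon^2-\varepsilon_k^2)^{1/2}\le\delta\varepsilon .
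\]
As $K_n\ge1$, \eqref{eq:split} then yields $|\Gamma|\le K_n\delta\varepsilon+2K_ne\varepsilon_k$. The first part of \eqref{eq:feas} implies $\varepsilon_k-2e\le\min(\delta_k,\varepsilon_k)\le(\delta\varepsilon)^{1/2}$. Hence
\[
2K_ne\varepsilon_k\le2K_ne(\delta\varepsilon)^{1/2}+4K_ne^2\le k^{-1}\delta\varepsilon+(kK_n^2+4K_n)e^2 .
\]
Now use $K_n\le k$. The last claim follows from Lemma \ref{lem:D} and Assumption \ref{as:4}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i)]
The main sample is independent of the pilot, and $\widehat u$ and $\widehat s$ are bounded by $k$. Applying Lemma \ref{lem:expand} conditionally on the pilot gives
\begin{equation}\label{eq:master}
\muCAD-\mu_0=\Gamma+Z(\widehat u,\widehat s)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_{(2)}\lesssim k/n .
\end{equation}
The term $Z(\widehat u,\widehat s)$ has conditional mean zero. The bias bound now follows from Lemma \ref{lem:bias}, with $\eta_n=C(k^{13}n^{1/2}/\ell+kn^{-1/2})$.

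Next take a sequence of laws with $n^{1/2}K_n\delta\varepsilon\to0$, and write $\Sigma_n=\sigma_n^2(\widehat u,\widehat s)$. Lemma \ref{lem:bias} gives $\|\Gamma+\mathrm{Rem}\|_{(2)}=o(n^{-1/2})$. Given the pilot, $n^{1/2}Z(\widehat u,\widehat s)$ is a sum of independent centered variables with variance $\{1+O(\ell/n)\}\Sigma_n$. By Lemma \ref{lem:expand}, $\Sigma_n\gtrsim1$ and the sum of the third absolute moments is $O(k^3n^{-1/2})=o(1)$. The Berry--Esseen theorem therefore gives
\begin{equation}\label{eq:clt}
n^{1/2}(\muCAD-\mu_0)/\Sigma_n^{1/2}\xrightarrow{d}\mathrm N(0,1).
\end{equation}
By Lemma \ref{lem:var}, we may replace $\Sigma_n$ by $\widehat\sigma_{\rm CAD}^2$.

Let $\mathcal E_n$ be the event of Lemma \ref{lem:var} for the pilot. On $\mathcal E_n$,
\begin{equation}\label{eq:oracle}
\Sigma_n\le\sigma_n^2(u_\beta,s_\beta)+Ck^2\ell^{-1/4}\quad\text{for every $\beta$ feasible in Step 3}.
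\end{equation}
The complement of $\mathcal E_n$ contributes $O(k^4\ell^{-1/2})=o(1)$ to $\E\Sigma_n$. Taking $\beta=0$ shows that $\Sigma_n$ is uniformly integrable and that $\E\Sigma_n\le\sigma_n^2(0,0)+o(1)$. By \eqref{eq:master},
\begin{equation}\label{eq:mse}
n\E(\muCAD-\mu_0)^2=\E\Sigma_n+o(1).
\end{equation}
Lemma \ref{lem:expand} with $u=s=0$ gives $n\E(\muDR-\mu_0)^2=\sigma_n^2(0,0)+o(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq:clt}, \eqref{eq:mse} and uniform integrability, it suffices to show that $\Sigma_n\to V_K$ in probability. Since $r$ and $v$ are bounded, each component of $\psi_z$ is Lipschitz in $z$ in mean square. In particular, $Q^{1/2}$ is Lipschitz on $L^2$.

Suppose first that $\varepsilon=0<\delta$. By Lemma \ref{lem:D}, $\widehat D_a(0)\to\delta$ and $\widehat D_b(0)\to0$ in probability. With probability tending to one, Step 2 therefore augments the PS model.

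For the upper bound, fix a finite linear combination $u'$ of the $\phi_j$ with $\|u'-a\|<K\delta$. This is no restriction if $K=\infty$. Let $\beta'$ be its coefficient vector, padded with zeros. For large $n$ we have $|\beta'|_1\le k$, and \eqref{eq:pyth} gives $D_a(\beta')^2\le\|u'-a\|^2+|\beta'|^2/k$. Hence $\beta'$ is feasible with probability tending to one, and \eqref{eq:oracle} gives $\Sigma_n\le Q(u'-a)+o_p(1)$. By Assumption \ref{as:3} and continuity of $Q$, the infimum of $Q(u'-a)$ over such $u'$ is $V_K$. Thus $\Sigma_n\le V_K+o_p(1)$.

For the lower bound, note that $\Sigma_n\ge\{1-o(1)\}Q(\widehat u-a)$. This follows from $\rho_n/\rho\to1$ if $\rho>0$, and from $\rho_n\ge0$ if $\rho=0$. If $K=\infty$, then $Q(\widehat u-a)\ge V_\infty$ by definition. If $K<\infty$, then \eqref{eq:pyth} and \eqref{eq:feas} give
\[
\|\widehat u-a\|^2\le(K\delta_k+2Ke)^2+\delta^2-\delta_k^2=K^2\delta^2+o_p(1).
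\]
So $\widehat u-a$ is within $o_p(1)$ of the ball in \eqref{eq:VK}, and $Q(\widehat u-a)\ge V_K-o_p(1)$.

If $\delta=0<\varepsilon$, the same argument applies with $(b,\varepsilon,\widehat s)$ in place of $(a,\delta,\widehat u)$ and the second line of \eqref{eq:psiz}. If $\delta=\varepsilon=0$, then \eqref{eq:pyth}, \eqref{eq:feas} and their counterparts for $b$ give
\begin{equation}\label{eq:small}
\|\widehat u\|+\|\widehat s\|\le2K_ne=O_p(k^6\ell^{-1/2})=o_p(1).
\end{equation}
Hence $\Sigma_n\to Q(0)=V_K$ in probability.
\end{proof}

\begin{proof}[Proof of (iii)]
By \eqref{eq:psiz} and \eqref{eq:small}, the conditional variance of $n^{1/2}\{Z(\widehat u,\widehat s)-Z(0,0)\}$ is $o_p(1)$. The versions of $Z(0,0)$ on the main and full samples differ by a centered variable of variance $O(\ell/n^2)=o(1/n)$. The claim follows from \eqref{eq:master}, Lemma \ref{lem:bias} and the expansion of $\muDR$ in Lemma \ref{lem:expand}.
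\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (i)]
Fix $P\in\mathcal P_M$ with $\delta\varepsilon=0$. We may assume that $V=\liminf_n n\Var_P(T_n)$ is finite.

\emph{Step 1: a path through $P$.} Let $f=(f_\Sc(Y,X),f_\Tc(X))$ be bounded, with $\ES f_\Sc=\ET f_\Tc=0$. Define $P_t$ by multiplying the source density by $1+tf_\Sc$ and the target density by $1+t\rho f_\Tc$. Put $\bar f=\ES(f_\Sc\mid X)$, $\dot m=\ES\{(Y-m)f_\Sc\mid X\}$ and $\dot r=r(\rho f_\Tc-\bar f)$. Uniformly in $X$,
\[
m_t=m+\frac{t\dot m}{1+t\bar f}=m+t\dot m+O(t^2),\qquad r_t=r\,\frac{1+t\rho f_\Tc}{1+t\bar f}=r+t\dot r+O(t^2).
\]
It follows that
\begin{equation}\label{eq:mudot}
\mu_0(P_t)-\mu_0(P)=t(\ET\dot m+\rho\ET mf_\Tc)+O(t^2)=t[\psi_0,f]+O(t^2),
\end{equation}
where $\psi_0=(r(Y-m),m)$. By the implicit function theorem, the solutions $\bar\alpha_t$ and $\bar\gamma_t$ of \eqref{eq:pop} exist and are differentiable near $t=0$. The density factors tend to one uniformly, so $P_t\in\mathcal P_{2M}$ for small $t$.

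\emph{Step 2: the product of the errors along the path.} Stars denote adjoints in $L^2$. If $\varepsilon=0$, differentiating \eqref{eq:pop} shows that $\bar\alpha_t$ has derivative $H^{-1}\ES X\dot m$ at zero. Hence $b_t=t\Lambda f+o(t)$ uniformly in $X$, where
\[
\Lambda f=\dot m-\dot gX^\top H^{-1}\ES X\dot m=A^*\dot m ,
\]
and $\delta(P_t)\to\delta$. If $\delta=0<\varepsilon$, then $\bar\gamma_t$ has derivative $J^{-1}\ES X\dot r$. Hence $a_t=t\Lambda f+o(t)$, where now
\[
\Lambda f=\dot r-rX^\top J^{-1}\ES X\dot r=B^*\dot r ,
\]
and $\varepsilon(P_t)\to\varepsilon$. In both cases, as $t\downarrow0$,
\begin{equation}\label{eq:prod}
\delta(P_t)\varepsilon(P_t)=t\kappa\|\Lambda f\|+o(t).
\end{equation}
In the first case $\langle z,\Lambda f\rangle=\ES(Az)(Y-m)f_\Sc$. In the second, $\langle z,\Lambda f\rangle=\rho\ET(Bz)f_\Tc-\ES r(Bz)f_\Sc$. By \eqref{eq:psiz}, both equal $[\psi_z-\psi_0,f]$. Therefore
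\begin{equation}\label{eq:dual}
h(f):=[\psi_0,f]-K\kappa\|\Lambda f\|=\min_{\|z\|\le K\kappa}[\psi_z,f].
\end{equation}

\emph{Step 3: an information inequality.} Take $t=\tau n^{-1/2}$ with $\tau>0$ fixed. Apply Definition \ref{def:robust} on $\mathcal P_{2M}$ at both $P$ and $P_t$. With \eqref{eq:mudot} and \eqref{eq:prod}, this gives
\[
n^{1/2}(\E_{P_t}T_n-\E_PT_n)\ge\tau h(f)-o(1).
\]
The likelihood ratio $\mathcal L_n$ of the whole sample satisfies
\[
\E_P\mathcal L_n^2=(1+t^2\ES f_\Sc^2)^n(1+t^2\rho^2\ET f_\Tc^2)^N\to\exp(\tau^2[f,f]).
\]
By the Cauchy--Schwarz inequality, $(\E_{P_t}T_n-\E_PT_n)^2\le\Var_P(T_n)(\E_P\mathcal L_n^2-1)$. Hence $\tau^2h(f)_+^2\le V\{\exp(\tau^2[f,f])-1\}$. Letting $\tau\downarrow0$ gives
\begin{equation}\label{eq:info}
h(f)_+^2\le V\,[f,f].
\end{equation}
The pairs $\psi_z$ with $\|z\|\le K\kappa$ are bounded in mean square, so by \eqref{eq:dual} $h$ is Lipschitz in mean square. By approximation, \eqref{eq:info} holds for every centered square-integrable pair $f$.

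\emph{Step 4: the least favorable direction.} Let $z^\star$ attain the minimum in \eqref{eq:VK}, and let $f$ be $\psi_{z^\star}$ after centering. Since $z\mapsto\psi_z$ is affine, optimality gives $[\psi_z-\psi_{z^\star},\psi_{z^\star}]\ge0$ for every $z$ in the ball. By \eqref{eq:dual}, $h(f)=[f,f]=V_K$. Thus \eqref{eq:info} reads $V_K^2\le VV_K$, which gives $V\ge V_K$.
\end{proof}

\begin{proof}[Proof of (ii)]
Under $P_0$, let $(X_2,\ldots,X_d)$ be uniform on the cube in both populations, and let $Y=g(0)+\xi$ for an independent fair sign $\xi$. Divide the range of $X_2$ into $p$ equal intervals. Let $\omega_j$ be $1$ on the middle half of the $j$th interval, $-1$ on its outer quarters, and $0$ elsewhere. Then $\ES X\omega_j=0$.

For $\nu\in\{-1,1\}^p$ put $\omega=\sum_j\nu_j\omega_j$. Define $P_{\nu,\pm}$ by keeping the source law of $X$ and setting $r=1+\omega/2$ and $\E(\xi\mid X)=\pm\omega/2$. These laws have $\bar\alpha=\bar\gamma=0$, $\delta=\varepsilon=1/2$ and $\mu_0=g(0)\pm1/4$. Together with $P_0$, they lie in one class $\mathcal P_M$ that does not depend on $p$.

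Fix $n$. The likelihood ratio of $P_{\nu,\pm}$ to $P_0$ is
\[
\prod_{\rm source}\{1\pm\xi_i\omega(X_i)/2\}\prod_{\rm target}\{1+\omega(X_i)/2\}.
\]
Its average over $\nu$ is at most $(3/2)^{n+N}$, and it equals $1$ when no two observations share an interval. Almost surely, this happens for all large $p$. Since $T_n$ is integrable under $P_0$, dominated convergence shows that, for either sign, the average over $\nu$ of $\E_{P_{\nu,\pm}}T_n$ tends to $\E_{P_0}T_n$ as $p\to\infty$. This number is at distance at least $1/4$ from one of $g(0)\pm1/4$. Definition \ref{def:robust} therefore forces $1/4\le(K+\eta_n)/4+\eta_nn^{-1/2}$. Letting $n\to\infty$ gives $K\ge1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pad}}

\begin{proof}[Proof of (i)]
Every $u\in U$ satisfies $Au=u$ and $\langle u,r\rangle_{\widetilde v}=\ET\widetilde vu=0$. Since $w_0=r-Aa$, the minimizer $\bar u$ is the $\langle\cdot,\cdot\rangle_{\widetilde v}$-projection of $Aa$ on $U$. Put $z=\bar u-Aa$. Then $\|z\|_{\widetilde v}\le\|Aa\|_{\widetilde v}$, so
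\[
\|z\|\le(\sup\widetilde v/\inf\widetilde v)^{1/2}\|A\|_{\rm op}\,\delta\le K\delta .
\]
As $A^2=A$, we have $Az=A(\bar u-a)$. Hence $V_{\rm PAD}=Q(z)\ge V_K$. For the identity link, $A$ is an orthogonal projection and $\|A\|_{\rm op}\le1$.
\end{proof}

\begin{proof}[Proof of (ii)]
The functions $r+Az$ with $z\in L^2$ are exactly the $w\in L^2$ with $\ES X\dot g(w-r)=0$. Equivalently, they are the functions whose $\langle\cdot,\cdot\rangle_v$-projection on the span of $X\dot g/v$ is $w^\circ$. Hence $V_\infty=\|w^\circ\|_v^2+\rho\Var_\Tc m$, which is \eqref{eq:Vinf}.

Let $\mathcal W$ be the span of $r$ and $X\dot g/v$, and let $w_1$ be the $\langle\cdot,\cdot\rangle_v$-projection of $w_0$ on $\mathcal W$. This space is the orthogonal sum of the span of $X\dot g/v$ and the span of $r-w^\circ$. If $\widetilde v=v$, then $U$ is orthogonal to $\mathcal W$. Therefore
\[
V_{\rm PAD}-\rho\Var_\Tc m=\|w_0+\bar u\|_v^2\ge\|w_1\|_v^2=\|w^\circ\|_v^2+\frac{\langle w_0,r-w^\circ\rangle_v^2}{\|r-w^\circ\|_v^2}.
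\]
Finally, $u=w_1-w_0$ is orthogonal to $\mathcal W$, so $\ET vu=0$ and $\ES X\dot gu=0$. If it lies in the span of $\Phi$, it therefore lies in $U$, and equality holds.
\end{proof}

\end{document}
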